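# The Lyapunov Horizon of Safety Verification via Occupation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the relaxation order must grow with the horizon $T$ when the moment-SOS hierarchy is used to bound the expected time that a polynomial system spends in an unsafe region. Suppose that the initial state has a density. We show that the relaxation of order $r$ behaves like an adversary who may displace the state by about $1/r$. For the Lorenz system, and for hyperbolic attractors in $\mathbb R^3$, this gives an exact law. The relaxation accumulates unsafe time at the true rate $m$ until time $(\log r)/\lambda$, where $\lambda$ is the top Lyapunov exponent. Afterwards it accumulates at the rate $m^\star$ of the worst invariant measure. Hence the least order that certifies an unsafe fraction $b\in(m,m^\star)$ is
$$\exp\Big(\lambda\,\frac{m^\star-b}{m^\star-m}\,T+o(T)\Big).$$
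The upper bound needs no hyperbolicity, and it is attained on every hyperbolic attractor in every dimension. By contrast, order $O(T^2)$ suffices when the initial state is known.

## I. Introduction

Many systems tolerate heat, radiation or darkness as long as the exposure is limited. Chen, Chen and Preciado [1] therefore proposed to measure safety by the expected time spent in an unsafe region during $[0,T]$. Combining occupation measures [2] with volume approximation [3], they constructed semidefinite programs (SDPs) whose values decrease to this time as the order $r$ grows. A mission usually lasts much longer than the time scale of the dynamics, so one would like to know how long a horizon a given order can handle.

Earlier work on such relaxations is of two kinds. The first keeps the problem fixed and lets $r\to\infty$. Convergence rates for dynamical problems were obtained in [4] and improved to polynomial rates in [5]. Optimal degree bounds for Putinar's theorem were recently announced in [6]. The constants in these results depend on the problem or polynomial being treated, and do not identify the effect of the horizon. Exponential degree bounds are known for a different object, namely polynomial Lyapunov functions [7].

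The second kind of work lets $T\to\infty$ first. Polynomial certificates then give the average over the *worst* invariant measure [8]. In a chaotic system this measure may sit on an unstable orbit that is never observed [9]. The two limits thus give different answers. To our knowledge, the transition between them has not been located.

We locate it at $T=(\log r)/\lambda$. This is an analogue of the Ehrenfest time of semiclassical analysis [10], with $1/r$ in the role of Planck's constant. We make three contributions. First, we bound the relaxation above and below by worst-case perturbations of size about $1/r$, with explicit dependence on $T$. Second, we derive the exact exponential growth rate of the required order for a class of chaotic systems that includes the Lorenz equations. Third, we show that a known initial state requires only polynomial order, even under chaos.

Section II states the problem, and Section III relates the order to perturbations. Section IV contains the main results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

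**Notations:** We write $B=[-1,1]^n$ and $s_+=\max(s,0)$. The open $\eta$-neighborhood of a set $E$ is $E^\eta$. For a set $E$ described by inequalities $g_i\ge0$, the cone $Q_d(E)$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ with sums of squares (SOS) $\sigma_i$ and all terms of degree at most $d$. The interval $[0,T]$ is described by $t(T-t)\ge0$. Constants $C,c>0$ may change from line to line, and never depend on $T$, $r$ or $\delta$.

## II. Problem Statement

Consider $\dot x=f(x)$ with $f$ polynomial, and put $\mathcal Lv=\partial_tv+f\cdot\nabla v$. The state set $\mathcal X$ and the unsafe region $\mathcal X_u\subseteq\mathcal X$ are described by polynomial inequalities. We assume that both descriptions satisfy Putinar's condition [11], for instance by including a ball constraint. After scaling, $\mathcal X\subset(-1,1)^n$.

Only the values of $f$ on $B$ matter. We let $\phi_t$ be the flow of a smooth, compactly supported field that equals $f$ near $B$, and we let $\ell$ be its Lipschitz constant.

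Since $T$ will be large, we assume that there is a *trapping region*. This is a compact set $K\subseteq\mathcal X$ with $\phi_t(K)\subseteq K$ for all $t\ge0$ and $\phi_t(K)\subset\operatorname{int}K$ for large $t$. We put $\Lambda=\bigcap_{t\ge0}\phi_t(K)$. The initial distribution satisfies $\mu_0(\operatorname{int}K)=1$. The expected unsafe time is
$$p^\star(T)=\int\tau_T\,d\mu_0,\qquad \tau_T(x)=\int_0^T\mathbf 1_{\mathcal X_u}(\phi_tx)\,dt .$$

The SOS program $\mathtt D_r$ of [1] is
$$
\begin{aligned}
d_r(T)=\inf\ &\int v(0,\cdot)\,d\mu_0\\
\text{s.t. }\ &w-1\in Q_{2r}([0,T]\times\mathcal X_u),\quad w\in Q_{2r}([0,T]\times\mathcal X),\\
&-\mathcal Lv-w\in Q_{2r}([0,T]\times\mathcal X),\quad v(T,\cdot)\in Q_{2r}(\mathcal X),
\end{aligned}
$$
where $v$ and $w$ have degree at most $2r$. Its dual is the moment relaxation $\mathtt P_r$, with value $p_r(T)$. That program maximizes the unsafe mass of a relaxed occupation measure, with the Liouville equation tested on all $v$ such that $\deg v,\deg\mathcal Lv\le2r$. We have $p^\star\le p_r\le d_r$, and both bounds are nonincreasing in $r$.

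**Problem 1.** Given a permitted fraction $b$ of unsafe time, find the growth as $T\to\infty$ of
$$R(T,b)=\min\{r: d_r(T)\le bT\}.$$

All our results also hold if $R$ is defined through $p_r$.

## III. Relaxation Order as a Perturbation Size

**Definition 1.** A *perturbed trajectory* from $x$ is a right-continuous path $y$, with $y(0^-)=x$, that follows the flow except for finitely many jumps. The sum of the jump lengths is $J(y)$. The path is *$\delta$-perturbed* if $J(y)\le\delta$.

We use two worst-case unsafe times:
$$
\overline\tau_T^{\,\delta,\eta}(x)=\sup_{J(y)\le\delta}\int_0^T\mathbf 1_{\mathcal X_u^\eta}(y(t))\,dt,
\qquad
\underline\tau_T^{\,\delta}(x)=\max_{x'\in K,\ |x'-x|\le\delta}\tau_T(x').
$$
Both are semicontinuous. Let $\kappa(s)=\sup\{\mu_0(E):\operatorname{vol}E\le s\}$. If $\mu_0$ has a density, then $\kappa(s)\to0$ as $s\to0$.

**Theorem 1.** *For each $\eta\in(0,1)$ there is $C$ such that the following hold for all $T\ge1$ and $0<\delta\le1$.*

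*(i) If $r\ge C(T^3/\delta)^{1+\eta}$, then $\ d_r(T)\le\int\overline\tau_T^{\,\delta,\eta}\,d\mu_0+\eta T$.*

*(ii) If $r\le1/\delta$, then $\ p_r(T)\ge\int\underline\tau_T^{\,\delta}\,d\mu_0-T\kappa(Cr\delta)$.*

*Proof.* Given in the Appendix. ∎

The exponent $1+\eta$ in (i) is essential for what follows, since any fixed loss in it would change the growth rate of $R$.

Part (ii) uses only that the relaxation sees $\mu_0$ through its moments of degree at most $2r$. It therefore applies to every bound that is valid for all initial distributions on $K$ with those moments, as in the setting of [12].

## IV. The Lyapunov Horizon

### A. Notations and preliminaries

Let $\nu$ be an ergodic invariant probability measure on $\Lambda$. A point is *generic* for $\nu$ if the time averages of continuous functions along its forward orbit converge to their $\nu$-integrals. Define
$$
m=\nu(\mathcal X_u),\qquad m^\star=\max_{\nu'}\nu'(\mathcal X_u),\qquad
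\lambda=\lim_{h\to\infty}\frac1h\int\log^+\|D\phi_h\|\,d\nu ,
$$
where $\nu'$ ranges over the invariant probability measures on $\Lambda$. Thus $\lambda$ is the positive part of the top Lyapunov exponent. If $\mu_0$-almost every point is generic and $\nu(\partial\mathcal X_u)=0$, then $p^\star(T)/T\to m$.

In Theorems 2–4 we fix $\alpha>0$ and take
$$r=\lceil e^{\alpha T}\rceil,\qquad T\to\infty .$$
When $\lambda=0$, we read $(1-\alpha/\lambda)_+$ as $0$.

### B. An upper bound without hyperbolicity

**Theorem 2.** *If $\mu_0$-almost every point is generic for $\nu$, then*
$$\limsup\frac{d_r(T)}T\le m+(m^\star-m)\Big(1-\frac\alpha\lambda\Big)_+ .$$

*Proof.* Given in the Appendix. ∎

The certificate must be valid on all of $\mathcal X$. Nevertheless, its degree is governed by the exponent of typical orbits, even if other orbits expand much faster.

### C. A lower bound

We need a property that is characteristic of Sinai–Ruelle–Bowen (SRB) measures [13], [14].

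**Assumption A.** The measure $\mu_0$ has a density, and $\lambda>0$. Whenever $\nu(Z)=1$, for $\mu_0$-almost every $x$ there is $z\in Z$ such that $|\phi_tx-\phi_tz|\to0$ exponentially.

In particular, $\mu_0$-almost every point is then generic. Let $k$ be the multiplicity of $\lambda$, and let $\mathbb D$ be the closed unit ball of $\mathbb R^k$. Almost every $z$ has a $k$-dimensional fast unstable manifold $W^{uu}(z)$ associated with $\lambda$ [15]. Put
$$\Sigma_{q,j}=\{x\in K:\ \tau_S(x)\ge qS-j\ \text{ for all }S\ge0\}.$$

**Definition 2.** A continuous map $\psi:\mathbb D\to\mathbb R^n$ *crosses* a set if the image of every continuous map sufficiently close to $\psi$ in the uniform norm meets that set. A level $q$ is *attainable* if, for $\nu$-almost every $z$, every $C^1$ embedding $\mathbb D\to W^{uu}(z)$ crosses $\Sigma_{q,j}$ for some $j$.

**Theorem 3.** *Suppose that Assumption A holds, that $\nu(\partial\mathcal X_u)=0$, and that $q$ is attainable. Then*
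$$\liminf\frac{p_r(T)}T\ge m+(q-m)\Big(1-\frac\alpha\lambda\Big)_+ .$$

*Proof.* Given in the Appendix. ∎

### D. The exact law

We call $\Lambda$ a *hyperbolic attractor* if it is transitive, uniformly hyperbolic, and neither an equilibrium nor a periodic orbit.

We call $\mathcal X_u$ *regular* if $\partial\mathcal X_u$ is null for every invariant measure on $\Lambda$. Trajectories are analytic, so this holds unless a polynomial describing $\mathcal X_u$ vanishes on an entire trajectory in $\Lambda$.

**Theorem 4.** *Let $\mu_0$ have a density. Assume one of the following, and let $\nu$ be the SRB measure of $\Lambda$.*

*(a) $\Lambda$ is a hyperbolic attractor, the positive exponents of $\nu$ coincide (which is automatic for $n=3$), and $\mathcal X_u$ is regular.*

*(b) $\Lambda$ is the attractor of the Lorenz system at the classical parameters, and $\mathcal X_u$ is regular.*

*(c) $\Lambda$ is any hyperbolic attractor, and $\mathcal X_u$ is $\mathcal X$ minus a sufficiently small open ball. The ball has $\nu$-null boundary, and its center is a point of $\Lambda$ with dense backward orbit.*

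*Then*
$$\lim\frac{p_r(T)}T=\lim\frac{d_r(T)}T=m+(m^\star-m)\Big(1-\frac\alpha\lambda\Big)_+, \tag{1}$$
*and for every $b\in(m,m^\star)$,*
$$\lim_{T\to\infty}\frac{\log R(T,b)}{T}=\lambda\,\frac{m^\star-b}{m^\star-m}. \tag{2}$$
*In case (c) we have $m<m^\star=1$.*

*Proof.* Given in the Appendix. ∎

With the *Lyapunov horizon* $T_r=(\log r)/\lambda$, formula (1) reads
$$d_r(T)=m\min(T,T_r)+m^\star(T-T_r)_++o(T).$$
Case (c) shows that Theorem 2 is sharp on every hyperbolic attractor. It also shows that the relevant quantity is the top exponent rather than the entropy.

### E. A known initial state

**Theorem 5.** *Let $\mu_0=\delta_{x_0}$, where $x_0$ is generic for $\nu$, and let $b>m$. Then $R(T,b)=O(T^2)$.*

*Proof.* Given in the Appendix. ∎

## V. Examples

The experiment in [1] uses a reversed Van der Pol oscillator, started from a known state that is attracted to a stable equilibrium. Here $\lambda=0$ and $\mu_0$ is a point mass. By Theorems 2 and 5, either property alone excludes exponential growth of the order.

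Now consider the Lorenz system
$$\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .$$
Let $\mathcal X_u$ be a small closed ball around the origin, where convection stops. The origin is a hyperbolic equilibrium in $\Lambda$, so no trajectory lies in $\partial\mathcal X_u$. Hence $\mathcal X_u$ is regular and $m^\star=1$, while $m\to0$ as the ball shrinks. For every initial density on $K$ and every $b\in(m,1)$,
$$R(T,b)=\exp\Big(\lambda\,\frac{1-b}{1-m}\,T+o(T)\Big).$$

Numerically, $\lambda\approx0.906$ [16]. Take $b=0.1$ and a ball so small that $m$ is negligible. To leading exponential order, each additional unit of time multiplies the required order by about $2.26$, although the system is safe by a wide margin.

## VI. Conclusion

We have found the exponential growth rate of the order needed to certify a bound on the expected unsafe time, for the Lorenz system and a class of hyperbolic attractors. At this scale, the SOS constraints lose nothing: the SDP does as well as any method that knows only $K$, the dynamics and the same initial moments.

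Our results concern the leading order in $T$. When there are several distinct positive exponents and the unsafe region is arbitrary, we have not determined the exact rate, although Theorem 2 still bounds it.

## Appendix

We repeatedly use Gronwall's inequality in the following form. Over a time $h$, jumps of total length $J$ move the endpoint of a trajectory by at most $e^{\ell h}J$.

### Proof of Theorem 1

We need a certificate whose degree is almost linear in the degree of the polynomial. We approximate a square root, and absorb the error with Chebyshev polynomials as in [17].

**Lemma 1.** *If $\deg P\le N$ and $1\le P\le M$ on $[-1,1]^d$, then $P$ belongs to the quadratic module of $1-z_1^2,\dots,1-z_d^2$, truncated at degree $C_dMN\log(2MN)$.*

*Proof.* On the cube, $s=1-(P-\frac12)/M$ lies in $[0,1-\frac1{2M}]$. We have $\sqrt{1-s}=1-\sum_{i\ge1}c_is^i$ with $c_i\ge0$ and $\sum c_i=1$. So the Taylor polynomial $H_j$ of degree $j$ satisfies $0\le H_j(s)-\sqrt{1-s}\le s^j$ and $H_j(s)\le1$. Hence
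$$E=P-\tfrac12-MH_j(s)^2$$
has degree at most $2jN$, and $|E|\le2Me^{-j/2M}$ on the cube.

Expand $E=\sum_aE_a\mathsf T_a$ in products of Chebyshev polynomials. Then
$$\sum_a|E_a|\le(4jN+2)^d\,2Me^{-j/2M}\le\tfrac12$$
for $j=\lceil C_dM\log(2MN)\rceil$. Thus $P$ is a nonnegative combination of $H_j(s)^2$, $1$ and the polynomials $1\pm\mathsf T_a$. The last of these are certified by
$$2(1\pm \mathsf T_a)=(1\pm \mathsf T_a)^2+\sum_i(1-z_i^2)\,\mathsf U_{a_i-1}(z_i)^2\prod_{l<i}\mathsf T_{a_l}(z_l)^2,$$
where $\mathsf U$ denotes the Chebyshev polynomials of the second kind and $\mathsf U_{-1}=0$. ∎

**Part (i).** Let $\chi=(1-\operatorname{dist}(\cdot,\mathcal X_u)/\eta)_+$. Fix a polynomial $w(x)$ with
$$\chi<w\le\chi+\eta\quad\text{on }B. \tag{3}$$
By Putinar's theorem [11], $w$ and each $1-x_i^2$ lie in $Q_C(\mathcal X)$, and $w-1\in Q_C(\mathcal X_u)$.

*Step 1: a Lipschitz certificate.* We charge for jumps, as in the construction of Lipschitz Lyapunov functions in [18]. Put $A=T/\delta$ and
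$$U(S,x)=\sup_y\Big\{\int_0^S\chi(y(t))\,dt-A\,J(y)\Big\},$$
where $y$ ranges over perturbed trajectories from $x$. The function $U$ is nonnegative and $A$-Lipschitz in $x$, and $U(0,\cdot)=0$. Only paths with $AJ(y)\le S$ matter, so $U(T,\cdot)\le\overline\tau_T^{\,\delta,\eta}$. For $h>0$,
$$\int_0^h\chi(\phi_tx)\,dt\le U(S+h,x)-U(S,\phi_hx)\le h+(S+h)(e^{\ell h}-1). \tag{4}$$
The left inequality follows by concatenating paths. For the right one, take a path whose jumps in $[0,h]$ total $J_0\le(S+h)/A$. Its part after time $h$ is a perturbed trajectory from $\phi_hx$ with initial jump at most $e^{\ell h}J_0$. Passing to that part lowers the payoff by at most $h+A(e^{\ell h}-1)J_0$.

By (4) and $T\le A$, the function $V(t,x)=U(T-t,x)$ is $CA$-Lipschitz on $[-1,T]\times\mathbb R^n$. It satisfies $\chi\le-\mathcal LV\le CT$ almost everywhere.

*Step 2: a polynomial certificate.* Let $V_\sigma=\omega_\sigma*V$, where $\omega_\sigma$ is a smooth probability kernel of scale $\sigma$ supported in $[0,\sigma]\times\{|\xi|\le\sigma\}$. The Friedrichs commutator satisfies
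$$|\mathcal LV_\sigma-\omega_\sigma*\mathcal LV|=\Big|\int\omega_\sigma(s,\xi)\,\big(f(x)-f(x-\xi)\big)\cdot\nabla V(t-s,x-\xi)\,ds\,d\xi\Big|\le\ell\sigma A .$$
Take $\sigma=c/A$ with $c$ small. On $[0,T]\times B$ we obtain
$$|V_\sigma-V|\le\eta,\qquad \chi-\eta\le-\mathcal LV_\sigma\le CT .$$

Fix an integer $j>1/\eta$ and rescale $[0,T]$ to $[-1,1]$. The $C^{j+1}$ norm of $V_\sigma$ is then $O((TA)^{j+1})$. By the simultaneous Jackson theorem [19], a function on a cube can be approximated in $C^1$ by a polynomial of degree $N$, with error at most $CN^{-j}$ times its $C^{j+1}$ norm. So some polynomial $u$ of degree $N\le C(TA)^{1+1/j}$ satisfies $|u-V_\sigma|\le\eta$ and $|\mathcal Lu-\mathcal LV_\sigma|\le\eta$.

Put $v=u+4\eta(T-t)+3\eta$. On $[0,T]\times B$,
$$\eta\le-\mathcal Lv-w\le CT,\qquad \eta\le v(T,\cdot)\le5\eta,\qquad v(0,\cdot)\le\overline\tau_T^{\,\delta,\eta}+9\eta T .$$

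*Step 3: feasibility.* Apply Lemma 1 to $(-\mathcal Lv-w)/\eta$ and to $v(T,\cdot)/\eta$. Then substitute the fixed certificates of $1-x_i^2$. This shows that $(v,w)$ is feasible for $\mathtt D_r$ once $r\ge CTN\log(2TN)$, and that threshold is at most $C(T^3/\delta)^{1+\eta}$. Replacing $\eta$ by $\eta/9$ gives (i).

**Part (ii).** Let $\mu'$ be a probability measure on $K$ with the same moments as $\mu_0$ up to degree $2r$. Its occupation and final measures give a feasible point of $\mathtt P_r$ with value $\int\tau_T\,d\mu'$. The function $\tau_T$ is upper semicontinuous, so the minimax theorem yields
$$p_r(T)\ge\max_{\mu'}\int\tau_T\,d\mu'=\inf\Big\{\int P\,d\mu_0:\ \deg P\le2r,\ P\ge\tau_T\text{ on }K\Big\}.$$

Fix such a $P$ and a level $s\in(0,T)$. Suppose that $x\in K$ satisfies $\underline\tau_T^{\,\delta}(x)>s\ge P(x)$. Then $P>s$ at some point of $K$ within distance $\delta$ of $x$. Therefore $P-s$ is a nonzero polynomial with a zero in $B$ within distance $\delta$ of $x$.

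By Wongkew's theorem [20], the points within distance $\delta$ of the zeros in $B$ of a nonzero polynomial of degree $D$ have volume at most $C\sum_{i=1}^n(D\delta)^i$. Since $r\delta\le1$,
$$\mu_0\{P>s\}\ge\mu_0\{\underline\tau_T^{\,\delta}>s\}-\kappa(Cr\delta).$$
Integrating over $s\in(0,T)$ and using $P\ge0$ on $K$ proves (ii). ∎

### Proof of Theorem 2

**Lemma 2.** *Let $x\in K$ be generic for $\nu$, and let $\lambda'>\lambda$. As $S\to\infty$, we have $\sup_{t\le S}|y(t)-\phi_tx|\to0$ uniformly over the $e^{-\lambda'S}$-perturbed trajectories $y$ from $x$.*

*Proof.* Fix $\lambda''\in(\lambda,\lambda')$. Choose $h$ large and then $\rho$ small, so that the continuous function
$$g(z)=\log^+\max_{|z'-z|\le\rho}\|D\phi_h(z')\|$$
satisfies $\int g\,d\nu<\lambda''h$. For large $S$, genericity gives $\frac1h\int_0^Sg(\phi_tx)\,dt\le\lambda''S$. Averaging over $t_0\in[0,h)$, we find a grid $t_i=t_0+ih$ with
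$$\sum_{t_i\le S}g(\phi_{t_i}x)\le\lambda''S.$$

Let $\varepsilon_i=|y(t_i)-\phi_{t_i}x|$, and let $J_i$ be the total jump in $(t_i,t_{i+1}]$. As long as $\varepsilon_i\le\rho$,
$$\varepsilon_{i+1}\le e^{g(\phi_{t_i}x)}\varepsilon_i+e^{\ell h}J_i .$$
Since $g\ge0$, induction gives $\varepsilon_i\le e^{\ell h}e^{(\lambda''-\lambda')S}$, which is below $\rho$ for large $S$. Gronwall's inequality covers the remaining times. ∎

Fix $\epsilon>0$, $\lambda'>\lambda$ and $\alpha'\in(0,\alpha)$. For small $\eta$ and large $h$, the following hold:

- the closure of $\mathcal X_u^{2\eta}$ has $\nu$-measure at most $m+\epsilon$;
- every trajectory from $K$ spends at most $(m^\star+\epsilon)h$ of the interval $[0,h]$ in $\mathcal X_u^{2\eta}$.

If the second statement failed along $\eta\to0$ and $h\to\infty$, a weak limit of empirical measures would be invariant and would give $\mathcal X_u$ mass at least $m^\star+\epsilon$. We may also assume that $\alpha'(1+\eta)<\alpha$ and $\phi_h(K)\subset\operatorname{int}K$.

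Put $\delta=e^{-\alpha'T}$ and $S=\min(1,\alpha'/\lambda')\,T$. Theorem 1(i) applies for large $T$. Let $y$ be a $\delta$-perturbed trajectory from a generic point $x\in K$. By Lemma 2, it spends at most $(m+\epsilon+o(1))S$ in $\mathcal X_u^\eta$ before time $S$.

For small $\delta$, induction shows that $y(ih)\in K$ for all $i\ge1$. On each interval $[ih,(i+1)h]$, the path $y$ stays within $\eta$ of the trajectory from $y(ih)$. Hence
$$\overline\tau_T^{\,\delta,\eta}(x)\le mS+m^\star(T-S)+\epsilon T+o(T).$$
Since $\overline\tau_T^{\,\delta,\eta}\le T$, Fatou's lemma gives the same bound for the integral. Let $\eta,\epsilon\to0$, $\alpha'\to\alpha$ and $\lambda'\to\lambda$. ∎

### Proof of Theorem 3

**Lemma 3.** *Under the hypotheses of Theorem 3, let $0<\lambda_1<\lambda$. For $\mu_0$-almost every $x$ there are $j$ and a set $I\subset\mathbb N$ of positive asymptotic density with the following property. For each $i\in I$, some $x'$ satisfies*
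$$|x'-x|\le e^{-\lambda_1i},\qquad \phi_i(x')\in\Sigma_{q,j}.$$

*Proof.* Let $F=\phi_1$, and let $\beta\in[0,\lambda)$ bound the other Lyapunov exponents from above. We use Lyapunov charts [15]. Write $\xi=(\xi^u,\xi^c)\in\mathbb R^k\times\mathbb R^{n-k}$, with norm $\max(|\xi^u|,|\xi^c|)$. A *graph* means the graph of a $1$-Lipschitz function of $\xi^u$.

For each small $\epsilon>0$, on an invariant set of full $\nu$-measure, there are measurable affine charts $\Phi_z$ and radii $\rho(z)\in(0,1]$ with
$$\Phi_z(0)=z,\qquad\operatorname{Lip}\Phi_z\le C,\qquad\operatorname{Lip}\Phi_z^{-1}\le1/\rho(z),\qquad e^{-\epsilon}\le\rho(Fz)/\rho(z)\le e^\epsilon .$$
On $\{|\xi|\le\rho(z)\}$, the map $F_z=\Phi_{Fz}^{-1}F\Phi_z$ has the following standard properties.

1. Let $\Delta$ be the difference of two points and $\Delta_+$ the difference of their images. Then $|\Delta_+^c|\le e^{\beta+\epsilon}|\Delta|$. If $|\Delta^c|\le|\Delta^u|$, then $|\Delta_+^c|\le|\Delta_+^u|$ and $|\Delta_+|\ge e^{\lambda-\epsilon}|\Delta|$.
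2. Consider a graph through $\xi$ over the ball of radius $s$ about $\xi^u$. Its image contains a graph over the ball of radius $e^{\lambda-\epsilon}s$ about $F_z(\xi)^u$.
3. There are $C^1$ graphs $W_z$ through $0$ over $\{|\xi^u|\le\rho(z)\}$, measurable in $z$, with $\Phi_zW_z\subset W^{uu}(z)$ and $W_{Fz}\subset F_zW_z$.

*Choice of $z$.* For $s\in\mathbb D$, let $\psi_z(s)$ be the image under $\Phi_z$ of the point of $W_z$ above $\rho(z)s/4$. Let $E_j$ be the set of $z$ such that every continuous map at distance less than $1/j$ from $\psi_z$ meets $\Sigma_{q,j}$. This is a closed condition on $\psi_z$, so $E_j$ is measurable. By attainability, $\bigcup_jE_j$ has full measure.

By Birkhoff's theorem, almost every $F$-orbit visits some $E_j$ at a set of times $I$ of positive density. Let $Z$ be a set of full measure on which this holds for each $\epsilon$ in a sequence tending to zero.

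By Assumption A, almost every $x$ satisfies $|F^ix-F^iz|=O(e^{-\gamma i})$ for some $z\in Z$ and $\gamma>0$. Choose $\epsilon$ in the sequence with
$$2\epsilon<\min(\gamma,\ \lambda-\beta,\ \lambda-\lambda_1).$$

*Graphs along the orbit of $x$.* Put $\rho_i=\rho(F^iz)$ and $\xi_i=\Phi_{F^iz}^{-1}(F^ix)$. The ratio $|\xi_i|/\rho_i$ decays exponentially, so it is at most $1/4$ for $i\ge i_0$. Start from the flat graph through $\xi_{i_0}$. Property 2 gives graphs $G_i$ through $\xi_i$, over the balls of radius $\rho_i/2$ about $\xi_i^u$, with $G_{i+1}\subset F_{F^iz}G_i$.

Let $\zeta_i\in G_i$ and $\zeta_i'\in W_{F^iz}$ lie above the same point $\rho_is/4$, where $s\in\mathbb D$. For $i_0\le l\le i$, let $\zeta_l$ and $\zeta_l'$ be their preimages at time $l$. By property 1,
$$|\zeta_l-\xi_l|\le e^{-(\lambda-\epsilon)(i-l)},\qquad|\zeta_l'|\le e^{-(\lambda-\epsilon)(i-l)}. \tag{5}$$
If $\zeta_i\ne\zeta_i'$, then none of the differences $\zeta_l-\zeta_l'$ lies in the cone $|\Delta^c|\le|\Delta^u|$, because this cone is forward invariant. Property 1 therefore gives
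$$|\zeta_i-\zeta_i'|\le e^{(\beta+\epsilon)(i-l)}\big(|\xi_l|+2e^{-(\lambda-\epsilon)(i-l)}\big).$$
With $l=i-\lfloor\sqrt i\rfloor$, the right side tends to zero uniformly in $s$.

Thus, for large $i\in I$, the continuous map $s\mapsto\Phi_{F^iz}(\zeta_i)$ is within $1/j$ of $\psi_{F^iz}$, and so it meets $\Sigma_{q,j}$. Let $x'$ be the preimage of an intersection point under $F^i$. By (5) with $l=i_0$, we have $|x'-x|=O(e^{-(\lambda-\epsilon)i})$. It remains to discard finitely many elements of $I$. ∎

If $\alpha\ge\lambda$, the theorem follows from $p_r\ge p^\star$. Otherwise, choose
$$\alpha<\alpha'<\lambda_1<\lambda<\lambda_2,\qquad\delta=e^{-\alpha'T}.$$
Then $\kappa(Cr\delta)\to0$.

Take a generic $x\in\operatorname{int}K$ as in Lemma 3. Let $i$ be the first element of $I$ with $i\ge\alpha'T/\lambda_1$. Since $I$ has a positive asymptotic density, $i=(\alpha'/\lambda_1+o(1))T$. For large $T$, the corresponding point $x'$ lies in $K$ and within $\delta$ of $x$.

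Put $S=\alpha'T/\lambda_2<i$. By Lemma 2 and $\nu(\partial\mathcal X_u)=0$, the orbit of $x'$ spends at least $(m-o(1))S$ in $\mathcal X_u$ during $[0,S]$. During $[i,T]$ it spends at least $q(T-i)-j$ there. Hence
$$\liminf\frac{\underline\tau_T^{\,\delta}(x)}T\ge m\,\frac{\alpha'}{\lambda_2}+q\Big(1-\frac{\alpha'}{\lambda_1}\Big).$$
Apply Theorem 1(ii) and Fatou's lemma. Then let $\alpha'\to\alpha$ and $\lambda_1,\lambda_2\to\lambda$. ∎

### Proof of Theorem 4

Formula (2) follows from (1) and monotonicity in $r$. Indeed, the right side of (1) is strictly decreasing for $\alpha\in(0,\lambda)$, and it equals $b$ at $\alpha=\lambda(m^\star-b)/(m^\star-m)$.

By Theorems 2 and 3, it suffices to verify Assumption A and to show that every $q\in[0,m^\star)$ is attainable. If $m^\star=0$, Theorem 2 alone suffices.

We use one observation in cases (a) and (b). Let $O$ be a hyperbolic periodic orbit or equilibrium that spends a fraction greater than $q$ of its time in $\operatorname{int}\mathcal X_u$. A compact piece of its stable manifold $W^s(O)$ inside $K$ converges uniformly to $O$, so it lies in some $\Sigma_{q,j}$.

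**Case (a).** On a hyperbolic attractor, $\nu$ has full support, its conditional measures on unstable leaves are equivalent to volume, and the stable foliation is absolutely continuous [13], [14]. These facts give Assumption A, here and in case (c).

Periodic orbit measures are dense among the invariant measures [21]. By regularity, some periodic orbit $O$ therefore spends a fraction greater than $q$ of its time in $\operatorname{int}\mathcal X_u$. The manifold $W^s(O)$ is dense in $\Lambda$ [22]. By the local product structure, it meets the interior of every full-dimensional unstable disc transversally.

In case (a), $W^{uu}$ is the whole unstable leaf. A transversal intersection of complementary dimensions persists under uniform perturbation, by degree theory. Hence $q$ is attainable.

**Case (b).** We use the following facts, which rest on Tucker's theorem [23] and are collected in [24, Section 2].

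- There is a cross-section with a $C^{1+\epsilon}$ foliation by strong stable leaves. Unstable curves of $\nu$-typical points, moved along the flow to the section, are transverse to these leaves.
- The quotient of the return map is an expanding interval map with two branches. Its discontinuity corresponds to a leaf in $W^s(0)$.
- The iterates of any open interval eventually cover either open branch domain. (This is stated in [24] for one branch; the symmetry of the equations gives the other.)
- The measure $\nu$ is the suspension of the lift of an invariant measure of the quotient map. That measure is equivalent to length on some interval $Y$.
- Every ergodic measure on $\Lambda$ is hyperbolic.

Let $\nu(Z)=1$. Almost every leaf over $Y$ contains a point whose orbit lies in $Z$ at almost all times. Lebesgue-almost every point of $K$ is generic for $\nu$ [25], so its orbit crosses the section over $Y$. The foliation is $C^1$, so Fubini's theorem gives Assumption A.

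The maximum $m^\star$ is attained at an ergodic measure. A hyperbolic ergodic measure not supported on an equilibrium is a weak limit of periodic orbit measures [26]. Periodic orbits that meet $K$ lie in $\Lambda$. By regularity, there is thus an orbit $O\subset\Lambda$, either periodic or the origin, that spends a fraction greater than $q$ of its time in $\operatorname{int}\mathcal X_u$.

The origin corresponds to the discontinuity of the quotient map. A periodic orbit corresponds to interior points of the branch domains, since its unstable manifold lies in $\Lambda$.

Any unstable arc has a subarc that projects to a nondegenerate interval. Some iterate maps a compact subinterval homeomorphically onto a neighborhood of a point corresponding to $O$. For periodic $O$, this follows from the covering property. For the origin, it follows from expansion, since an interval that is never cut grows without bound.

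The return times involved are bounded. By the intermediate value theorem, every path uniformly close to the arc meets a fixed compact piece of $W^s(O)$. Hence $q$ is attainable.

**Case (c).** We show that $q=1$ is attainable. Let $z_0$ be the center of the ball. Distances within strong unstable leaves are measured along the leaves. Choose $h$ so that $\phi_h$ expands these distances by a factor of at least $10$, and fix a small $\rho>0$. Call a point *exposed* if its orbit comes within $2\varrho$ of $z_0$ during $[0,h]$.

For small $\varrho$, two exposed points on one leaf at distance at most $\rho$ are at distance less than $\rho/10$. Otherwise, letting $\varrho\to0$ gives distinct points $y$ and $\phi_sy$ of the orbit of $z_0$ on one leaf. These points are backward asymptotic, and their backward orbit is dense. So $\phi_s$ is the identity on $\Lambda$, which is impossible.

Now take a path of diameter $\rho$ in a leaf. Its exposed points, if any, lie within $\rho/10$ of one point of the path. Another point of the path is at distance at least $\rho/2$ from that one. Hence some subpath of diameter $\rho/5$ has no exposed point. Its image under $\phi_h$ again contains a path of diameter $\rho$. Iterating gives nested parameter intervals, and thus a point of the original path whose forward orbit stays at distance at least $2\varrho$ from $z_0$.

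Finally, take a short arc in a given disc of $W^{uu}(z)$. Any uniformly close path projects, along local weak stable leaves, to a path in the unstable leaf whose diameter is bounded below. After a bounded time, this projection has diameter at least $\rho$. Stable leaves contract uniformly. So the perturbed path contains a point whose orbit, after a uniformly bounded time, avoids the ball of radius $\varrho$ about $z_0$.

Thus $1$ is attainable for every ball of radius at most $\varrho$. A weak limit of the empirical measures of such an orbit gives $m^\star=1$. Since $\nu$ has full support, $m<1$. ∎

### Proof of Theorem 5

Take $w$ as in (3), with $\eta$ so small that $\int w\,d\nu+2\eta<b$. For large $M$, the polynomials
$$H_1(x,y)=M|x-y|^2-2(x-y)\cdot(f(x)-f(y)),$$
$$H_2(x,y)=M|x-y|^2+\eta+w(y)-w(x)$$
lie in the quadratic module generated by the $1-x_i^2$ and $1-y_i^2$. For $H_2$, this follows from positivity on $B\times B$ and Putinar's theorem. For $H_1$, write $e=x-y$ and $f(x)-f(y)=G(x,y)e$ with a polynomial matrix $G$. Apply Putinar's theorem to $C\pm G_{il}$ in the identity
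$$C(e_i^2+e_l^2)-2G_{il}e_ie_l=\tfrac12(C-G_{il})(e_i+e_l)^2+\tfrac12(C+G_{il})(e_i-e_l)^2 .$$

Put $j=\lceil(2M+1)T\rceil$ and $\theta(t)=(2-t/T)^{2j}$. This polynomial is a square. On $[0,T]$ it satisfies $1\le\theta\le4^j$ and $-\dot\theta\ge(2M+1)\theta$.

The solution $x(t)=\phi_tx_0$ stays in $K$. It therefore extends holomorphically and boundedly to a complex neighborhood of $[0,\infty)$ of fixed width. By Bernstein's approximation theorem, $\dot x$ can be approximated on $[0,T]$ in degree $N$ with error $CTe^{-cN/T}$. Integrating, we obtain a polynomial curve $\pi$ of degree $O(T^2)$ with $\pi(0)=x_0$, such that both $\pi-x$ and $\varepsilon=f(\pi)-\dot\pi$ have norm at most $4^{-j}$ on $[0,T]$. For large $T$, we have $\pi([0,T])\subset B$.

Now let $e=x-\pi(t)$ and
$$v(t,x)=\theta(t)|e|^2+\int_t^T\big(w(\pi(s))+2\eta\big)\,ds .$$
Then $v(T,\cdot)$ is SOS, and
$$
\begin{aligned}
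-\mathcal Lv-w={}&\theta H_1(x,\pi)+H_2(x,\pi)+\theta|e-\varepsilon|^2\\
&+\big[\eta-\theta|\varepsilon|^2\big]+\big[-\dot\theta-(M+1)\theta-M\big]|e|^2 .
\end{aligned}
$$
For large $T$, the two brackets and the polynomials $1-\pi_i^2$ are nonnegative on $[0,T]$. They are univariate, so the Markov–Lukács theorem certifies them in degree $O(T^2)$. Hence $(v,w)$ is feasible for $\mathtt D_r$ with $r=O(T^2)$. Its cost is
$$v(0,x_0)=\Big(\int w\,d\nu+2\eta+o(1)\Big)T\le bT$$
for large $T$. ∎

## References

[1] X. Chen, S. Chen, and V. M. Preciado, "Safety verification of nonlinear autonomous system via occupation measures," arXiv:1903.05311, 2019.

[2] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, "Nonlinear optimal control via occupation measures and LMI-relaxations," *SIAM J. Control Optim.*, vol. 47, 2008.

[3] D. Henrion, J. B. Lasserre, and C. Savorgnan, "Approximate volume and integration for basic semialgebraic sets," *SIAM Review*, vol. 51, 2009.

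[4] M. Korda, D. Henrion, and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," arXiv:1609.02762, 2016.

[5] C. Schlosser, M. Tacchi, and A. Lazarev, "Convergence rates for the moment-SoS hierarchy," arXiv:2402.00436, 2024.

[6] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638, 2026.

[7] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[8] I. Tobasco, D. Goluskin, and C. R. Doering, "Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems," *Phys. Lett. A*, vol. 382, 2018.

[9] G. Fantuzzi, D. Goluskin, D. Huang, and S. I. Chernyshenko, "Bounds for deterministic and stochastic dynamical systems using sum-of-squares optimization," *SIAM J. Appl. Dyn. Syst.*, vol. 15, 2016.

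[10] A. Bouzouina and D. Robert, "Uniform semiclassical estimates for the propagation of quantum observables," *Duke Math. J.*, vol. 111, 2002.

[11] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

[12] F. Covella and G. Fantuzzi, "Uncertainty propagation for nonlinear dynamics: A polynomial optimization approach," arXiv:2209.07432, 2022.

[13] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, vol. 29, 1975.

[14] C. Pugh and M. Shub, "Ergodic attractors," *Trans. Amer. Math. Soc.*, vol. 312, 1989.

[15] F. Ledrappier and L.-S. Young, "The metric entropy of diffeomorphisms, I and II," *Ann. of Math.*, vol. 122, 1985.

[16] D. Viswanath, *Lyapunov Exponents from Random Fibonacci Sequences to the Lorenz Equations*, Ph.D. dissertation, Cornell University, 1998.

[17] S. Gribling, E. de Klerk, and J. Vera, "Revisiting the convergence rate of the Lasserre hierarchy for polynomial optimization over the hypercube," preprint, 2025.

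[18] A. Fathi and P. Pageault, "Aubry–Mather theory for homeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 35, 2015.

[19] T. Bagby, L. Bos, and N. Levenberg, "Multivariate simultaneous approximation," *Constr. Approx.*, vol. 18, 2002.

[20] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[21] K. Sigmund, "On the space of invariant measures for hyperbolic flows," *Amer. J. Math.*, vol. 94, 1972.

[22] R. Bowen, "Periodic orbits for hyperbolic flows," *Amer. J. Math.*, vol. 94, 1972.

[23] W. Tucker, "A rigorous ODE solver and Smale's 14th problem," *Found. Comput. Math.*, vol. 2, 2002.

[24] V. Araújo, I. Melbourne, and P. Varandas, "Rapid mixing for the Lorenz attractor and statistical limit laws for their time-1 maps," *Comm. Math. Phys.*, vol. 340, 2015.

[25] V. Araújo, M. J. Pacifico, E. R. Pujals, and M. Viana, "Singular-hyperbolic attractors are chaotic," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

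[26] M. Li, C. Liang, and X. Liu, "A closing lemma for non-uniformly hyperbolic singular flows," *Comm. Math. Phys.*, vol. 405, 2024.
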